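# The Statistical Price of Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-Wasserstein distance has a favorable optimization landscape on displacement convex families of generative models, but its sampling error in dimension $d\ge3$ is of order $n^{-1/d}$. We prove that no training criterion keeps the first property and improves the second. Any loss that detects one nonlinear statistic, and whose barriers on these families are bounded by a constant factor, has sampling error at least $c\,n^{-1/d}$. For the geodesics of the $p$-Wasserstein distance, the best achievable exponent is exactly $\min(p,2)/d$ when $d>2p$. We also characterize the Wasserstein GAN criterion by its landscape. Up to constant factors, it is the only Euclidean-invariant integral probability metric with uniformly Lipschitz critics that has bounded barriers and sees more than the mean.

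## 1 Introduction

Training an implicit generative model requires a criterion that compares the model distribution with the data distribution $Q$. Two things are asked of this criterion. It should regard the empirical distribution $Q_n$ of a reasonably small sample as close to $Q$. It should also let a descent algorithm travel from a poor model to a good one without climbing much on the way.

Bottou, Arjovsky, Lopez-Paz and Oquab [7] found that these requirements pull in opposite directions for two standard criteria. The energy distance has sampling error $O(n^{-1/2})$, against $n^{-1/d}$ for the distance $W_1$ used by Wasserstein GANs [3]. On the other hand, a generator changes its distribution by moving points, which led these authors to study *displacement convex* model families. On such families they proved an approximate global guarantee for $W_1$, and gave a planar example in which the energy distance has spurious local minima. They left open how common this failure is in higher dimension.

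Their comparison suggests looking for a third criterion with the geometry of $W_1$ and the statistics of the energy distance. Many criteria with fast sampling rates are now available, including sliced distances [15] and distances with smooth critics [12]. We show that the search cannot succeed.

- Every loss that controls one non-affine Lipschitz statistic satisfies
$$\text{barrier constant}\times\text{sampling error}\;\ge\;c\,n^{-1/d}$$
for every target with a density bounded below. The loss need not be a distance, have an adversarial form, or be continuous. For $d\ge3$, $W_1$ attains this bound.
- When displacement convexity is defined with $W_p$, the optimal exponent is $\min(p,2)/d$ for $d>2p$. Changing the transport geometry can double the exponent, and can do no more.
- An integral probability metric that is invariant under rigid motions and has bounded barriers either sees only means or dominates a multiple of $W_1$.

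Earlier landscape analyses mostly treat one criterion at a time, such as kernel discrepancies [2, 16] or the sliced Wasserstein distance [9]. The closest general obstruction we know is due to Cavagnari, Savaré and Sodini [8]: in dimension at least two, a continuous functional that is convex along $W_2$ geodesics is convex along all couplings. That result concerns exact convexity, which $W_2$ itself lacks, and does not involve sampling rates.

Section 2 defines barriers and relates them to level sets. Section 3 proves the main lower bound by constructing two samples of one distribution whose optimal matching contains many long edges. Section 4 determines the exponent for every $p$. Section 5 characterizes $W_1$ among adversarial criteria.

## 2 Barriers

This section states the geometrical property we study and explains how it can be tested with a pair of samples.

### 2.1 Setup

Throughout, $d\ge2$, $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and $\mathcal P_{\mathcal X}$ is the set of probability measures on $\mathcal X$ with the weak topology. Closed balls are written $\mathbb B(x,R)$. The empirical distribution of $n$ independent samples of $Q$ is written $Q_n$. We use standard facts on optimal transport from [17].

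A transport plan $\pi$ that is optimal for $W_p(P_0,P_1)$ defines the *$p$-displacement geodesic*
$$P_t=\text{law of }(1-t)x+ty\ \text{ under }(x,y)\sim\pi,\qquad t\in[0,1].$$
It satisfies $W_p(P_s,P_t)=|s-t|\,W_p(P_0,P_1)$, and each of its subarcs is again such a geodesic. A family $\mathcal F\subset\mathcal P_{\mathcal X}$ is *$p$-displacement convex* if any two of its elements are joined by such a geodesic inside $\mathcal F$.

The simplest example is the image of one geodesic, which we call a *segment*. It is an implicit model with source $\pi$ and generator $G_\theta(x,y)=(1-\theta)x+\theta y$. When $\pi$ is the uniform distribution on $n$ pairs, we speak of an *$n$-point* geodesic or segment.

**Definition 2.1.** A *loss* for the target $Q$ is any Borel function $L:\mathcal P_{\mathcal X}\to[0,\infty]$. It *controls* the function $f$ if
$$L(P)\ge\big|\mathbb E_P[f]-\mathbb E_Q[f]\big|\qquad\text{for all }P.$$
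Its *barrier constant* $K_p(L)\in[1,\infty]$ is the infimum of the numbers $K\ge1$ such that
$$L(P_t)\le K\max\{L(P_0),L(P_1)\}$$
along all $p$-displacement geodesics. Considering only $n$-point geodesics defines $K_{p,n}(L)\le K_p(L)$.

Multiplying $L$ by a positive constant does not change its barrier constant. The control condition fixes this scale. An integral probability metric (IPM), for instance, controls each of its critics.

**Proposition 2.2.** *Let $1\le K<\infty$. Then $K_p(L)\le K$ if and only if, for every $p$-displacement convex family $\mathcal F$ and every $M$, any two models of $\mathcal F$ with loss at most $M$ are joined by a continuous path in $\mathcal F$ on which the loss is at most $KM$.*

*Proof.* If $K_p(L)\le K$, a geodesic inside $\mathcal F$ is such a path. Conversely, let $\mathcal F$ be a segment. It is a point or is homeomorphic to an interval, so a path between its ends visits all its elements. ∎

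### 2.2 Barriers of distances

For a pseudodistance $D$, put $K_p(D)=\sup_QK_p(D(Q,\cdot))$. To decide whether this is finite, it suffices to consider families that contain the target.

**Proposition 2.3.** *The constant $K_p(D)$ is finite if and only if there is $k<\infty$ such that $D(P_0,P_t)\le k\,D(P_0,P_1)$ along all $p$-displacement geodesics. In that case $K_p(D)\le1+2k$. Moreover, $K_p(W_p)\le2$.*

*Proof.* Necessity follows by taking $Q=P_0$. For sufficiency, let $M=\max_{i=0,1}D(Q,P_i)$. Then
$$D(Q,P_t)\le M+k\,D(P_0,P_1)\le(1+2k)M.$$
For $D=W_p$ we may replace $k$ by $t$, and assume $t\le\frac12$ by symmetry. ∎

In particular, suppose that $D(Q,\cdot)$ has connected level sets on every displacement convex family containing $Q$, for every $Q$. Applying this to segments gives $k=1$, hence $K_p(D)\le3$.

**Remark 2.4.** The guarantee of [7, Theorem 6.9] has an additive slack comparable to the expected diameter of $Q$. A slack of that size does not separate criteria. Whenever $D(\delta_u,\cdot)$ is convex along geodesics, as it is for the sliced $W_1$ distance, the triangle inequality makes $D(Q,\cdot)$ convex up to the error $2D(Q,\delta_u)$. The barrier constant describes what $W_1$ provides at every loss level.

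### 2.3 The midpoint defect

For a function $f$, write
$$\Delta f(x,y)=f(x)+f(y)-2f\Big(\frac{x+y}2\Big).$$
The *defect* of a geodesic with plan $\pi$ is
$$\mathbb E_\pi[\Delta f]=\mathbb E_{P_0}[f]+\mathbb E_{P_1}[f]-2\,\mathbb E_{P_{1/2}}[f].$$
If $L$ controls $f$, then
$$\big|\mathbb E_\pi[\Delta f]\big|\le L(P_0)+L(P_1)+2L(P_{1/2}).\tag{1}$$

Call a random $n$-point geodesic a *sample geodesic* if each of its two ends has the law of $Q_n$. The ends may be dependent. The right side of (1) is then at most $3K_{p,n}(L)\,(L(P_0)+L(P_1))$. Taking expectations gives
$$\mathbb E\,L(Q_n)\;\ge\;\frac{\mathbb E\,\big|\mathbb E_\pi[\Delta f]\big|}{6\,K_{p,n}(L)}.\tag{2}$$
Our task is therefore to find sample geodesics with a large defect. This is easy when $d\gg\log n$.

**Example 2.5.** As in [7, Example 3.5], which follows [4], let $Q$ be uniform on the unit sphere. Draw two independent samples $(X_i)$ and $(Y_j)$ of size $n$, with $2n^2\le e^{d/8}$. Each inner product $\langle X_i,Y_j\rangle$ exceeds $\frac12$ with probability at most $e^{-d/8}$ [5, Lemma 2.2]. Hence, with probability at least $\frac12$, all the points $(X_i+Y_j)/2$ lie in $\mathbb B(0,\sqrt3/2)$.

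Suppose that $L\ge\beta$ on the distributions supported by this smaller ball. Then $L(P_{1/2})\ge\beta$ on that event, and so
$$\mathbb E\,L(Q_n)\ge\frac{\beta}{4K_{p,n}(L)}\qquad\text{for every }p.$$
For such a loss, a small sampling error produces a high barrier between two ordinary independent samples.

## 3 Bounded barriers force the Wasserstein rate

We now fix the dimension and let $n$ grow.

**Theorem 3.1.** *Let $f$ be Lipschitz and not affine on $\mathcal X$. Let $Q$ dominate a positive multiple of Lebesgue measure on $\mathcal X$.*

*i) For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some sample geodesic of $W_1$ satisfies $|\mathbb E_\pi[\Delta f]|\ge c\,n^{-1/d}$ with probability at least $1-\delta$.*

*ii) There are $c>0$ and $n_0$, depending only on $d$, $f$ and $Q$, such that every loss that controls $f$ satisfies*
$$\mathbb E\,L(Q_n)\;\ge\;\frac{c\,n^{-1/d}}{K_{1,n}(L)}\qquad\text{for all }n\ge n_0.$$

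For $d\ge3$ the order is optimal, since $K_1(W_1)\le2$ and $\mathbb E\,W_1(Q,Q_n)=O(n^{-1/d})$ [10]. Affine functions must be excluded, because the distance between means has barrier constant $1$ and sampling error $O(n^{-1/2})$. The constants do not depend on $L$, so the theorem also covers losses whose bandwidth or regularization changes with $n$.

Edges of the typical matching length $n^{-1/d}$ give a smooth $f$ a defect of only $O(n^{-2/d})$. We need a fraction $n^{-1/d}$ of the edges to have length of order one. To obtain them, we take a tube bent into a horseshoe and slide all its sample points along it, by a small fraction of the distance between neighbors. Points that leave one end reenter at the other. The result is another sample of the same distribution. An optimal matching pairs most points with their own copies, as in planted matching problems [13]. This carries mass along the tube, and that mass has to return across the opening.

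### 3.1 Sliding a sample

We state the argument for every $p\ge1$, since Section 4 uses it again.

**Definition 3.2.** A *horseshoe* for $(p,f)$ is a random curve $\gamma:[0,1]\to\mathcal X$, with positive constants $A,B,C_0,g$ satisfying $A>Bg^p$, such that the following hold for any two realizations $\gamma,\gamma'$ and all $t,t'\in[0,1]$:

- (H1) $\;|\gamma(t)-\gamma(t')|^p\le C_0|t-t'|$ and $|\gamma(1)-\gamma(0)|\le g$;
- (H2) $\;\Delta f(\gamma(t),\gamma'(t'))+B\,|\gamma(t)-\gamma'(t')|^p\ge A\,(t-t')$.

Writing $a^-=\max(-a,0)$, we also require:

- (H3) $\;\int_0^{1-\tau}\mathbb E\big[\Delta f(\gamma(t),\gamma(t+\tau))^-\big]\,dt=o(\tau)$ as $\tau\to0$.

Let $\nu$ be the law of $\gamma(T)$, where $T$ is uniform on $[0,1]$ and independent of $\gamma$. Define
$$\chi_n(R)=\mathbb E_{x\sim\nu}\big[\min\{1,\,n\,\nu(\mathbb B(x,R))\}\big].$$

**Lemma 3.3.** *Consider a horseshoe and a target $Q\ge a\nu$, where $0<a\le1$, with $a=1$ if $p>1$. For every $\delta\in(0,1)$ there are $\eta,c>0$ with the following property. Suppose that*
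$$R_n\to0,\qquad nR_n^p\to\infty,\qquad\limsup_n\chi_n(R_n)\le\eta.$$
*Then, for all large $n$, some sample geodesic of $W_p$ has defect at least $cR_n^p$ with probability at least $1-\delta$.*

*Proof.* Fix $g_1>g$ such that $\kappa=A-Bg_1^p>0$. Put
$$C_1=3+g_1^p+C_0,\qquad\eta=\frac{\kappa a\delta}{8C_1(A+BC_0)},\qquad\tau=\eta R_n^p.$$

Draw $n$ independent pairs $(X_i,Y_i)$ as follows. With probability $a$ the index $i$ is *active*. We then draw a copy $(\gamma_i,T_i)$ of $(\gamma,T)$ and set
$$X_i=\gamma_i(T_i),\qquad Y_i=\gamma_i(T_i'),\qquad T_i'=T_i+\tau\bmod1.$$
Otherwise we draw $X_i=Y_i$ from $(Q-a\nu)/(1-a)$. Each of the sequences $(X_i)$ and $(Y_i)$ is an i.i.d. sample of $Q$.

Let $\sigma$ be a permutation of the active indices that minimizes $\sum|X_i-Y_{\sigma(i)}|^p$, extended by the identity to the other indices. The uniform distribution $\pi$ on the pairs $(X_i,Y_{\sigma(i)})$ is an optimal plan. For $a=1$ this is Birkhoff's theorem. For $p=1$, the inactive points do not matter, because by Kantorovich duality the optimal cost depends only on the difference of the marginals.

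Let $V$ be the set of active indices with $T_i\ge1-\tau$, and let
$$J=V\cup\{i:\sigma(i)\ne i\}.$$
Since $\sigma$ permutes $J$,
$$\sum_{i\in J}(T_i-T'_{\sigma(i)})=\sum_{i\in J}(T_i-T_i')=|V|-\tau|J|.\tag{3}$$
For large $n$, (H1) gives $|X_i-Y_i|\le g+2(C_0\tau)^{1/p}\le g_1$ on $V$. For the other active indices it gives $|X_i-Y_i|^p\le C_0\tau$. Comparing $\sigma$ with the identity, we obtain
$$\sum_{i\in J}|X_i-Y_{\sigma(i)}|^p\le g_1^p|V|+C_0\tau|J|.\tag{4}$$
Summing (H2) over $J$ and using (3) and (4) gives
$$\sum_{i\in J}\Delta f(X_i,Y_{\sigma(i)})\ge\kappa|V|-(A+BC_0)\,\tau|J|.\tag{5}$$

We next show that $J$ is small. Call an active index $i$ *crowded* if $|X_i-Y_j|\le R_n$ for some active $j\ne i$. By independence and the union bound, the expected number of crowded indices is at most $n\chi_n(R_n)$. An index that is moved by $\sigma$ and is not crowded contributes more than $R_n^p$ to the left side of (4). Since $\mathbb E|V|\le n\tau$ and $|J|\le n$, we get, for large $n$,
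$$\mathbb E|J|\le n\tau+n\chi_n(R_n)+(g_1^p+C_0)\frac{n\tau}{R_n^p}\le C_1\eta n.$$
By Markov's inequality and the choice of $\eta$, the term subtracted in (5) is at most $\kappa an\tau/4$ with probability at least $1-\delta/2$.

The variable $|V|$ is binomial with mean $an\tau\to\infty$. Hence $|V|\ge an\tau/2$ with probability tending to one.

Finally, inactive indices contribute nothing to the defect. Active indices outside $J$ contribute $\Delta f(X_i,Y_i)$, and by (H3) the sum of the negative parts of these terms has expectation $o(n\tau)$. That sum is therefore at most $\kappa an\tau/8$ with probability tending to one.

On the intersection of these three events,
$$\mathbb E_\pi[\Delta f]\ge\kappa a\tau\Big(\frac12-\frac14-\frac18\Big)=\frac{\kappa a\eta}8R_n^p.\qquad∎$$

### 3.2 A circular horseshoe

*Proof of Theorem 3.1.* Let $\lambda>0$ be the Lipschitz constant of $f$. Then $|\Delta f(x,y)|\le\lambda|x-y|$, and $\Delta f$ is $2\lambda$-Lipschitz in each argument.

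A locally affine function on the open ball is affine. Hence some interior point has no neighborhood on which $f$ is affine. A continuous function with $\Delta f=0$ on a ball is affine there. We can therefore find $x_0,x_1$, arbitrarily close to that point, with $\beta=\Delta f(x_0,x_1)\ne0$. Replacing $f$ by $-f$ if needed, assume $\beta>0$. With $\ell=|x_0-x_1|$, we may also assume $\mathbb B(x_0,5\ell)\subset\mathcal X$.

Join $x_0$ to $x_1$ by the long arc of a circle of radius $2\ell$. In suitable Euclidean coordinates this arc is
$$\bar\gamma(t)=(2\ell\cos\Theta t,\;2\ell\sin\Theta t,\;0),\qquad\Theta=2\pi-2\arcsin\tfrac14.$$
Choose $B$ so large that $A=B\ell+\beta/2$ satisfies
$$A\ge4\lambda\ell\Theta\qquad\text{and}\qquad2\ell(B-\lambda)\ge A.$$
Then choose $0<w\le\ell$ with $(4\lambda+2B)w\le\beta/2$, and set
$$\gamma(t)=(\varrho\cos\Theta t,\;\varrho\sin\Theta t,\;z),$$
where $(\varrho-2\ell,z)$ is uniform in the centered ball of radius $w$ in $\mathbb R^{d-1}$. Thus $|\gamma(t)-\bar\gamma(t)|\le w$. Condition (H1) holds with $p=1$ and $g=\ell+2w$, and $A-Bg=\beta/2-2Bw>0$.

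To check (H2), let $x=\gamma(t)$, $y=\gamma'(t')$ and $u=t-t'$. We always have
$$\Delta f(x,y)+B|x-y|\ge(B-\lambda)|x-y|\ge0,$$
which settles the case $u\le0$. Suppose that $0<u\le\frac12$. Both radii are at least $\ell$, so
$$|x-y|\ge2\ell\sin(\Theta u/2)\ge2\ell u,$$
and $(B-\lambda)|x-y|\ge Au$.

Suppose now that $u>\frac12$. Then $|\bar\gamma(t)-\bar\gamma(t')|=4\ell\sin(\Theta u/2)\ge\ell$, so $|x-y|\ge\ell-2w$. Also,
$$|x-x_1|+|y-x_0|\le2w+2\ell\Theta(1-u).$$
Consequently,
$$\Delta f(x,y)+B|x-y|\ge\beta-4\lambda w-A(1-u)+B\ell-2Bw\ge Au.$$

The measure $\nu$ has a bounded density. By Rademacher's theorem, $f$ is almost surely differentiable at $\gamma(T)$. Hence the bounded quantity $\Delta f(\gamma(T),\gamma(T+\tau))/\tau$, taken on $\{T\le1-\tau\}$, tends to zero almost surely. Dominated convergence gives (H3).

The bounded density also gives $Q\ge a\nu$ for some $a>0$, and $\chi_n(R)\le CnR^d$. Apply Lemma 3.3 with $R_n=(\eta/(Cn))^{1/d}$. The condition $nR_n\to\infty$ holds because $d\ge2$. This proves (i). Taking $\delta=\frac12$ and using (2) proves (ii). ∎

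### 3.3 Spurious local minima

A distance with a better sampling rate has local minima whose error is as large as that of $W_1$. This happens even on families that can fit the training set exactly.

**Corollary 3.4.** *Let $f$ and $Q$ be as in Theorem 3.1. Let $D$ be a continuous pseudodistance such that $D(P,P')\ge|\mathbb E_P[f]-\mathbb E_{P'}[f]|$ for all $P,P'$, and $\mathbb E\,D(Q,Q_n)=o(n^{-1/d})$. For every $\delta\in(0,1)$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\delta$.*

*There is an $n$-point segment containing $Q_n$ on which the training loss $D(Q_n,\cdot)$ has a strict local minimum $\widehat P$ with*
$$D(Q,\widehat P)\ge c\,n^{-1/d}.$$
*The training loss at least doubles along every path from $\widehat P$ to $Q_n$ in this segment.*

*Proof.* Use Theorem 3.1(i) with $\delta/2$, take $P_0=Q_n$, and let $\epsilon$ be the resulting lower bound on the absolute defect. By Markov's inequality we may also assume $D(Q,P_i)\le\epsilon/20$ for $i=0,1$. Then $D(P_0,P_1)\le\epsilon/10$. Inequality (1), with target $P_0$, gives $D(P_0,P_{1/2})\ge9\epsilon/20$.

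Let $\theta$ be the first time after $\frac12$ at which $D(P_0,P_\theta)=\epsilon/5$. The model $\widehat P=P_\theta$ is a strict local minimum on $\{P_t:0\le t\le\theta\}$, and $D(Q,\widehat P)\ge3\epsilon/20$. Every path from $\widehat P$ to $P_0$ visits $P_{1/2}$. ∎

**Example 3.5.** The energy distance, the Gaussian maximum mean discrepancy, and the sliced $W_1$ distance all have sampling error $O(n^{-1/2})$ on $\mathcal X$. They control, respectively, positive multiples of $|x-z|-|x|$ for a fixed $z\ne0$, of a Gaussian function, and of $|x|$. For $d\ge3$, Corollary 3.4 applies to all three, and their barrier constants on $n$-point segments are at least $c\,n^{1/2-1/d}$.

## 4 Other transport geometries

One might hope to escape Theorem 3.1 by defining displacement convexity with another exponent. The next theorem says exactly how much can be gained.

**Theorem 4.1.** *Let $p\ge1$, $r=\min(p,2)$ and $d>2p$.*

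*i) Every target $Q$ admits a loss $L$ that controls all functions with $|\nabla f(0)|\le1$ and $\mathrm{Lip}(\nabla f)\le1$, and satisfies*
$$K_p(L)\le6,\qquad\mathbb E\,L(Q_n)\le C_{d,p}\,n^{-r/d}.$$
*On any $p$-displacement convex family containing $Q$, its only local minimum is $Q$.*

*ii) For every $\epsilon>0$ there are a target $Q$ and $c>0$ such that every loss that controls $|x|^2/2$ satisfies*
$$\mathbb E\,L(Q_n)\ge\frac{c\,n^{-r/d-\epsilon}}{K_{p,n}(L)}\qquad\text{for all large }n.$$
*When $p=1$ or $p\ge2$, this holds with $\epsilon=0$ and $Q$ uniform on $\mathcal X$.*

### 4.1 A loss with the optimal exponent

*Proof of Theorem 4.1(i).* For $p=1$, take $L=2W_1(Q,\cdot)$. For $p>1$, let $\zeta$ be the IPM whose critics are the functions in the statement, and put
$$L(P)=\zeta(Q,P)+\frac1{r-1}\,W_p(Q,P)^r.$$

An optimal plan satisfies $\mathbb E_\pi|x-y|^2\le2W_p(P_0,P_1)^r$. This follows from $|x-y|\le2$ when $p\le2$, and from Jensen's inequality otherwise. At the point $(1-t)x+ty$, a critic differs from its linear interpolation by at most $t(1-t)|x-y|^2/2$. Therefore
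$$\zeta(Q,P_t)\le(1-t)\,\zeta(Q,P_0)+t\,\zeta(Q,P_1)+t(1-t)\,W_p(P_0,P_1)^r.\tag{6}$$

If both ends have loss at most $M$, then $W_p(P_0,P_1)^r\le4M$, and (6) gives $\zeta(Q,P_t)\le2M$. By Proposition 2.3, the second term of $L(P_t)$ is at most $2^rM\le4M$. Hence $K_p(L)\le6$.

If $P_0=Q$, then (6) and the inequality $t^{r-1}\le1-(r-1)(1-t)$ give $L(P_t)\le t\,L(P_1)$. Letting $t$ approach $1$ shows that no $P_1\ne Q$ is a local minimum.

For the rate we use two known bounds, both uniform over $Q\in\mathcal P_{\mathcal X}$. Since $d>2p$, [10, Theorem 1] gives $\mathbb E\,W_p(Q,Q_n)^p\le Cn^{-p/d}$. Also, [12, Theorem C] gives $\mathbb E\,\zeta(Q,Q_n)\le C(n^{-2/d}+n^{-1/2}\log n)$. Jensen's inequality and $r/d<\frac12$ complete the proof. ∎

**Remark 4.2.** For distributions with equal means, $\zeta$ is the second-order Zolotarev distance. Bołbotowski and Bouchitté [6], extending an inequality of Rio, proved that it is at least $W_2^2/4$. For $p=2$ and equal means, our loss is thus equivalent to the Zolotarev distance alone.

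### 4.2 A fractal horseshoe

For $1<p<2$, condition (H2) calls for curves whose time parameter varies like the $p$-th power of the distance, in the spirit of Whitney's example [18]. A single such curve has dimension $p$, which is too small. We use a branching family of curves, inspired by the graphs of Laakso [14], to bring the dimension close to $d$.

**Lemma 4.3.** *Let $1<p<2$, $p<s<d$ and $f(x)=|x|^2/2$. There are a horseshoe for $(p,f)$ and $c>0$ such that $\chi_n(c\,n^{-1/s})\to0$.*

*Proof.* Here $\Delta f(x,y)=|x-y|^2/4\ge0$, so (H3) is automatic. A similarity changes the constants of a horseshoe but preserves $A>Bg^p$. We may therefore build a bounded horseshoe anywhere in $\mathbb R^d$ and rescale it at the end. We begin in the plane.

*Rhombi.* For a line segment $e$, let $\Diamond(e)$ be the closed rhombus with long diagonal $e$ and angle $\pi/3$ at the ends of $e$. The rhombi of distinct edges of $\mathbb Z^2$ can meet only at a common endpoint. The rhombi of edges without a common endpoint are at distance at least some absolute constant $c_1>0$.

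*The pattern.* Let $b$ be a large multiple of $16$, and put $M(m)=9b/8+bm/4$. Define integers $H$ and $N$ by
$$M(H)\le b^p<M(H+1),\qquad N=\Big\lfloor\frac b{16(H+2)}\Big\rfloor.$$
Then $N\sim b^{2-p}/64$ as $b\to\infty$. For $m\in\{H,H+1\}$ and $0\le k<N$, consider the following lattice path from $(0,0)$ to $(b,0)$.

1. Go right to $(b/4,0)$, then up to height $k(H+2)$.
2. Repeat $b/8$ times the moves "right $1$, up $m$, right $1$, down $m$".
3. Go right $1$, up to height $b/16$, right to abscissa $3b/4$, down to the axis, and right to $(b,0)$.

Each path is self-avoiding and has $M(m)$ edges. For fixed $m$, a vertex lying on several paths is reached after the same number of steps on each. The edges of stage 2 belong to only one path, and we call them *private*. Each path has at most $b$ other edges.

Every edge lies on the axis or in $[b/4,3b/4]\times[0,b/16]$. For large $b$, its rhombus is therefore contained in the rhombus of the segment from $(0,0)$ to $(b,0)$.

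*Iteration.* Since $M(H+1)\le2M(H)$, we can successively choose $m_j\in\{H,H+1\}$ so that
$$\Pi_j=M(m_1)\cdots M(m_j)\in[\tfrac12b^{jp},\,2b^{jp}]\qquad(j\ge0).$$
Let $\gamma^0$ be a self-avoiding path in $\mathbb Z^2$ whose ends are at distance $1$, with
$$M_0>C_2:=4(b/c_1)^p$$
edges. Three sides of a long thin rectangle will do.

Draw $k_1,k_2,\dots$ independently and uniformly from $\{0,\dots,N-1\}$. Obtain $\gamma^j$ by replacing every oriented edge of $\gamma^{j-1}$ with the copy of the path $(m_j,k_j)$ placed on it by an orientation-preserving similarity. Parametrize $\gamma^j$ at constant speed on $[0,1]$. It follows edges of $b^{-j}\mathbb Z^2$ and spends time $1/(M_0\Pi_j)$ on each. The rhombi are nested, so $\gamma^j$ converges uniformly to a curve $\gamma$, and $\gamma(t)\in\Diamond(e)$ when $\gamma^j$ is traversing $e$ at time $t$.

By induction on $j$, a vertex of $b^{-j}\mathbb Z^2$ can be visited by $\gamma^j$ at only one time, which is the same for all realizations. Indeed, consider two visits. If they have the same parent edge, the induction hypothesis fixes its orientation and time interval, and the pattern fixes the time. If the parent edges differ, the vertex lies in both parent rhombi. It is then a common endpoint and inherits its time from the previous level.

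*Conditions (H1) and (H2).* If $|t-t'|\le1/(M_0\Pi_j)$, then $|\gamma(t)-\gamma(t')|\le2b^{-j}$. This gives (H1), with $g=1$.

Let $x=\gamma(t)$ and $y=\gamma'(t')$. If $|x-y|<c_1b^{-j}$, the corresponding edges of level $j$ share a vertex, so $|t-t'|\le2/(M_0\Pi_j)$. Take the largest such $j$, or let $j\to\infty$ if $x=y$. We obtain
$$|t-t'|\le\frac{C_2}{M_0}|x-y|^p\qquad\text{whenever }|x-y|<c_1.\tag{7}$$
Pass to $\mathbb R^d$ by appending to the curve an independent constant vector, uniform in $[0,1]^{d-2}$. This preserves (H1) and (7).

Set $A=c_1^2/4$ and $B=AC_2/M_0$, so that $A>Bg^p$. Condition (H2) follows from (7) when $|x-y|<c_1$, and from $\Delta f(x,y)\ge A$ otherwise.

*Crowding.* Let $e_j$ be the edge of $\gamma^j$ traversed at time $T$, and let $w(e)=\Pr(e_j=e)$. An edge determines its ancestors. Let $S(e)$ count the levels $i\le j$ at which its ancestor of level $i$, including $e$ itself, is private. Each such level prescribes the value of $k_i$, so
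$$w(e)\le N^{-S(e)}/\Pi_j.$$
The digits of $T$ in the mixed base $M_0,M(m_1),M(m_2),\dots$ are independent and uniform. Hence $S(e_j)$ is a sum of $j$ independent indicators, each of mean at least $1-2b^{1-p}$. By the law of large numbers, with probability tending to one,
$$w(e_j)\le2b^{-j\alpha},\qquad\alpha=p+(1-3b^{1-p})\log_bN.$$
Since $\alpha\to2$ as $b\to\infty$, we fix $b$ with $\alpha+d-2>s$.

Let $\bar w(e)$ be the total weight of the edges of level $j$ whose rhombi are within distance $b^{-j}$ of $\Diamond(e)$. Each edge has a bounded number of such neighbors, so $\sum_e\bar w(e)\le C$. Therefore
$$\Pr\big(\bar w(e_j)>j\,w(e_j)\big)\le\sum_e\bar w(e)/j\le C/j.$$
Take $R=n^{-1/s}$ and $j$ with $b^{-j-1}<R\le b^{-j}$. With probability tending to one,
$$n\,\nu(\mathbb B(\gamma(T),R))\le2nj\,b^{-j\alpha}(2R)^{d-2}.$$
The right side tends to zero. Hence $\chi_n(R)\to0$. ∎

*Proof of Theorem 4.1(ii).* The case $p=1$ is Theorem 3.1.

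For $1<p<2$, take the horseshoe of Lemma 4.3 and $Q=\nu$. Lemma 3.3 and (2) give the lower bound $c\,n^{-p/s}/K_{p,n}(L)$. It suffices to choose $s$ close enough to $d$.

For $p\ge2$, use two independent uniform samples and put $R=(2n)^{-1/d}$. With probability at least $1-nR^d=\frac12$, a given point of the first sample is farther than $R$ from every point of the second. The expected defect for $|x|^2/2$ is therefore at least $R^2/8$, and (2) applies. ∎

## 5 Adversarial criteria with bounded barriers

The previous results concern sampling errors. For adversarial criteria that respect the symmetries of Euclidean space, bounded barriers force a comparison with $W_1$ for every pair of distributions.

**Theorem 5.1.** *Let $\mathcal Q$ be a nonempty class of continuous functions on $\mathbb R^d$ that is stable under composition with rotations and translations. Let*
$$D(Q,P)=\sup_{f\in\mathcal Q}\big|\mathbb E_Q[f]-\mathbb E_P[f]\big|.$$
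*If $K_1(D)<\infty$, then either all critics are affine, or there is $c>0$ such that*
$$D(Q,P)\ge c\,W_1(Q,P)\qquad\text{for all }Q,P\in\mathcal P_{\mathcal X}.$$
*In particular, suppose that the critics are uniformly Lipschitz and not all affine. Then $K_1(D)<\infty$ if and only if $cW_1\le D\le CW_1$ on $\mathcal P_{\mathcal X}$ for some $c,C>0$.*

The proof relies on two lemmas. The first shows that one non-affine critic forces the existence of critics that are rough at arbitrarily small scales. The second shows that such roughness makes $D$ large for every pair of distributions.

Assume $K=K_1(D)<\infty$. Write $\|\mu\|=\sup_{f\in\mathcal Q}|\int f\,d\mu|$ for a signed measure of total mass zero, and
$$\Delta_vf(z)=f(z+v)+f(z-v)-2f(z).$$
Let $\pi$ be a finite nonnegative measure on $\mathcal X^2$ that is an optimal plan, for the cost $|x-y|$, between its marginals $\mu_0$ and $\mu_1$. After normalizing its mass, we can apply (1) with the first marginal as target. By homogeneity,
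$$\Big|\int\Delta f\,d\pi\Big|\le3K\,\|\mu_1-\mu_0\|\qquad(f\in\mathcal Q).\tag{8}$$

### 5.1 Critics must be rough

**Lemma 5.2.** *Suppose that some critic is not affine. There is $c>0$ such that, for arbitrarily small $h>0$, some $f\in\mathcal Q$ and some $v$ with $|v|=h$ satisfy $\int_{\mathcal X}|\Delta_vf|\ge ch$.*

*Proof.* By translation invariance, (8) also holds for mollifications of critics. One of these, $f_0$, is smooth and not affine. After a rigid motion and possibly a sign change, $\partial_1^2f_0\ge\beta>0$ on a ball centered at the origin and contained in $\mathcal X$. Fix $g>0$ so small that the construction below takes place in this ball.

*A plan.* For a large integer $m$, put $H=g/m$, $k=33$ and $h=H/k$. For $0\le j<m$ and $z\in H\{0,\dots,m-1\}^{d-2}$, consider the counterclockwise boundary of the rectangle
$$[-2g-jH,\,2g+jH]\times[-jH,\,5g+jH]\times\{z\}.$$
These are $m^{d-1}$ disjoint loops in the lattice $H\mathbb Z^d$. The *bridge* of a loop is the part of its bottom side where $|x_1|\le g$.

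For each bridge, transport mass $m^{1-d}$ from its left end to its right end. For each loop edge outside the bridges, with midpoint $q$ and unit direction $u$, transport mass $km^{1-d}$ from $q-hu/2$ to $q+hu/2$. Let $\pi$ be the average of the translates of this plan by a uniform vector $\xi\in\mathbb B(0,h)$.

*The plan is optimal.* Define
$$\psi(s)=\operatorname{median}\{0,\;g+h,\;g+h-(s-g)/2\},\qquad\phi_0(x)=\operatorname{median}\{-\psi(x_2),\;x_1,\;\psi(x_2)\}.$$
The function $\phi_0$ is $1$-Lipschitz and equals $x_1$ on all translated bridges. It is $\frac12$-Lipschitz on each of the half-spaces $\{x_1\ge g+h\}$, $\{x_1\le-g-h\}$ and $\{x_2\ge4g\}$. Each ball $\mathbb B(q,H/4)$ lies in one of these half-spaces. The balls are pairwise disjoint and avoid the translated bridges.

We modify $\phi_0$ inside each ball. Keep its values on the boundary sphere, and prescribe the values $\phi_0(q)+\langle u,x-q\rangle$ on $\mathbb B(q,2h)$. These data are $1$-Lipschitz because
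$$2h+H/8\le H/4-2h.$$
They therefore have a $1$-Lipschitz extension to the ball. The resulting function $\phi$ is globally $1$-Lipschitz, and $\phi(y)-\phi(x)=|y-x|$ on the support of $\pi$. By Kantorovich duality, $\pi$ is optimal.

*Its defect is large.* The bridges have total mass $1$ and contribute at least $\beta g^2$ to $\int\Delta f_0\,d\pi$. The short pairs have total mass $O(1/h)$, and $\Delta f_0=O(h^2)$ on them. For small $h$, (8) gives
$$\|\mu_1-\mu_0\|\ge\frac{\beta g^2}{6K}.\tag{9}$$

*Only rough critics separate its marginals.* The increments of a function around a loop sum to zero. Using this to eliminate the bridges, we get
$$\int f\,d(\mu_1-\mu_0)=m^{1-d}\sum_{(q,u)}\mathbb E_\xi\Big[k\big(f(q+\xi+\tfrac h2u)-f(q+\xi-\tfrac h2u)\big)-\big(f(q+\xi+\tfrac H2u)-f(q+\xi-\tfrac H2u)\big)\Big].$$
Divide each lattice edge into $k$ steps of length $h$. The bracket is the sum, over these steps, of the central increment of $f$ minus the increment on that step. Its absolute value is thus at most $k\sum_y|\Delta_{hu}f(y+\xi)|$, where $y$ runs over the interior subdivision points.

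Over all edges, these points are distinct elements of $h\mathbb Z^d$, so the balls $\mathbb B(y,h)$ have bounded overlap. Moreover, $m^{1-d}/\mathrm{vol}\,\mathbb B(0,h)=O(1/h)$. Hence
$$\|\mu_1-\mu_0\|\le\frac Ch\,\sup_{f\in\mathcal Q,\;|v|=h}\int_{\mathcal X}|\Delta_vf|,$$
with $C$ independent of $h$. Comparing with (9) proves the lemma. ∎

### 5.2 Rough critics recover the transport cost

Put $\rho_f(v)=\int_{\mathbb B(0,2)}|\Delta_vf|$. Let $\bar\rho_f(t)$ be the average of $\rho_f$ over the sphere $|v|=t$.

**Lemma 5.3.** *For all $Q\ne P$, all $f\in\mathcal Q$ and all $0<t\le W_1(Q,P)/8$,*
$$\bar\rho_f(t)\le C_d\,K\,t\;\frac{D(Q,P)}{W_1(Q,P)}.$$

*Proof.* Let $\pi$ be an optimal plan between $Q$ and $P$. Replacing a pair $(x,y)$ by consecutive pairs along $[x,y]$, each with the same mass as the original, changes neither the cost nor the difference of the marginals. It therefore preserves optimality and the right side of (8).

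Let $\pi'$ be obtained by cutting each $[x,y]$ into $\lfloor|x-y|/4t\rfloor$ pieces of length $4t$ and a remainder. Write $u$ for the direction of $[x,y]$ and $z_i$ for the centers of the pieces. Let $\pi''$ be obtained by further bisecting the pieces for which $\Delta_{tu}f(z_i)>0$. The identity
$$\Delta_{2tu}f(z)-\Delta_{tu}f(z-tu)-\Delta_{tu}f(z+tu)=2\Delta_{tu}f(z)$$
and two applications of (8) give
$$2\int\sum_i\big(\Delta_{tu}f(z_i)\big)^+d\pi=\int\Delta f\,d\pi'-\int\Delta f\,d\pi''\le6K\,D(Q,P).$$
The same argument applies to the negative parts. Hence
$$\int\sum_i|\Delta_{tu}f(z_i)|\,d\pi\le6K\,D(Q,P).\tag{10}$$

Apply (10) to the critic $x\mapsto f(Ox+a)$. Integrate over $a\in\mathbb B(0,3)$ and average over rotations $O$. Since $|z_i|\le1$, each term of the sum becomes at least $\bar\rho_f(t)$. The number of terms, averaged under $\pi$, is at least
$$\frac{W_1(Q,P)}{4t}-1\ge\frac{W_1(Q,P)}{8t}.$$
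The lemma follows with $C_d=48\,\mathrm{vol}\,\mathbb B(0,3)$. ∎

*Proof of Theorem 5.1.* Suppose that some critic is not affine, and fix $Q\ne P$. Take $h,f,v$ from Lemma 5.2, with $2h\le W_1(Q,P)/8$.

To pass from one direction to an average over directions, we use the following identity, of a kind standard in the theory of moduli of smoothness [11]:
$$2\Delta_vf(x)=\Delta_{v+w}f(x)+\Delta_{v-w}f(x)-\Delta_wf(x+v)-\Delta_wf(x-v).$$
Integrating absolute values over $x\in\mathcal X$ gives
$$2ch\le\rho_f(v+w)+\rho_f(v-w)+2\rho_f(w).$$
Average over $w\in\mathbb B(0,h)$. The vectors $v+w$, $v-w$ and $w$ are each uniform in a ball of radius $h$ contained in $\mathbb B(0,2h)$. By Lemma 5.3,
$$2ch\le2^{d+2}\sup_{0<t\le2h}\bar\rho_f(t)\le2^{d+3}C_d\,K\,h\,\frac{D(Q,P)}{W_1(Q,P)}.$$
Dividing by $h$ proves the first statement, with a constant independent of $Q$ and $P$.

If the critics are uniformly Lipschitz, then $D\le CW_1$ by duality. Conversely, $cW_1\le D\le CW_1$ implies $K_1(D)\le2C/c$ by Proposition 2.3. ∎

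**Remark 5.4.** Theorem 5.1 also covers the energy distance in the plane, where Example 3.5 gives no growth. Its critics, taken modulo constants, form an invariant class. Its sampling error is $O(n^{-1/2})$, whereas that of $W_1$ for the uniform distribution on a square is of order $\sqrt{\log n/n}$ [1]. It cannot dominate a multiple of $W_1$, so its barrier constant is infinite for every $d\ge2$.

## 6 Conclusion

The contrast between $W_1$ and the energy distance observed in [7] extends to all criteria that control a nonlinear Lipschitz statistic. Bounded barriers on all $1$-displacement convex families cost a sampling error of order at least $n^{-1/d}$, and no other choice of $p$ improves the exponent beyond $2/d$. Among invariant IPMs with uniformly Lipschitz critics that see more than the mean, this landscape property identifies $W_1$ up to constants.

Like the guarantee of [7], these statements quantify over all displacement convex families. They do not exclude a good landscape for one particular architecture, or for a gradient flow over all distributions. They show that such a guarantee, for a criterion with a faster sampling rate, must use more about the model than its displacement convexity. We have not determined whether the factor $n^{-\epsilon}$ in Theorem 4.1 can be removed for $1<p<2$.
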